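# Sparsity and Precision in Locally Repairable Penalties for Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual quadratic penalty for precedence constraints has one term per parent–child pair. Its relaxation to $[0,1]^n$ can have infeasible local minima at every penalty weight. Huang et al. (2026) remove these minima by penalizing every ancestor–descendant pair, which can take $\Theta(n^2)$ terms. We ask how many of these terms are needed when the retained ones may be reweighted. A set of terms works for all positive weights exactly when it is a 2-transitive-closure spanner. On convex block models of depth $h$ with the standard mining slope patterns, the parent terms suffice: explicit integer weights of size $O(h^2)$ give exactly the local minimizers of the ancestor formulation. Quadratic growth is necessary on the cubic grid. General graphs allow no such saving. For every $\varepsilon>0$, we construct precedence graphs of in- and out-degree at most $n^\varepsilon$ on which every choice that works has at least $n^{2-\varepsilon}$ terms or weights that differ by a factor $2^{n^{\Omega_\varepsilon(1)}}$.

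## 1 Introduction

In open-pit mining, one selects a most valuable set of blocks, where a block can be extracted only together with its parents in a precedence graph. The standard quadratic unconstrained binary (QUBO) encoding charges $x_c(1-x_a)$ for each arc $a\to c$ (Hindy et al., 2021). Huang et al. (2026) showed that this *parent penalty* is unsafe for gradient methods. On a chain of four blocks, an infeasible point can be a strict local minimizer however large the penalty weight is. They proposed the *ancestor penalty*, which has a term for every pair joined by a directed path, and proved that it yields only binary and feasible local minimizers.

This remedy makes the model dense. In a three-dimensional pit with $n$ blocks, a block has five or nine parents but typically $\Theta(n)$ ancestors.

**Central question.** *How much of the ancestor penalty is needed?* We may keep any subset of its terms and give them any positive weights. We measure the number of terms and the ratio of the largest weight to the smallest.

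**Why the weights matter.** The four-block counterexample disappears when its arcs receive the weights $1,2,1$. More generally, weights that grow exponentially with depth rescue the parent penalty on every graph. There are therefore two extreme solutions, one with many terms and one with high precision. The issue is whether anything lies between them.

**Our approach.** For upper bounds, we select an extremal violated pair and find a bit whose flip lowers the penalty. For the main lower bound, we measure how much penalty is released when a violation is repaired through a tree of ancestors. If all terms are short, this amount takes only boundedly many values at each location. That restriction forces exponential growth wherever many paths merge repeatedly.

We prove the following results.

- **An exact characterization.** A set of terms excludes infeasible local minima for all positive weights if and only if it joins every ancestor to every descendant in at most two steps (Theorem 2.6).
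- **A worst-case dichotomy.** On some sparse graphs, both extreme solutions are nearly optimal. Using fewer than $n^{2-\varepsilon}$ terms requires, up to a logarithmic factor, as many bits per weight as using only the parent terms (Theorem 2.9).
- **Sparse penalties for block models.** For the 1:5 and 1:9 slope patterns, the $O(n)$ parent terms suffice with weights $O(h^2)$. On the cubic grid, the optimal order is exactly $h^2$. Alternatively, $O(n\log^3h)$ terms suffice with unit weights (Section 3).

### 1.1 Related studies

The closest work is Huang et al. (2026), whose notion of local repairability and whose binarity theorem we use. The ancestor penalty is the only earlier penalty we know of with this guarantee for general precedence constraints. The underlying optimization problem is solvable by minimum cut (Picard, 1976), so our results concern its formulations and not its computational hardness.

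Moore et al. (2025) exclude local minima from Ising circuits through a linear program with exponentially many constraints. Graded couplings that push a defect along a chain appear in Chen et al. (2024). Geometrically graded weights are standard in local-search reductions (Schäffer and Yannakakis, 1991). Lemma 2.5 adapts an extension argument familiar from degree-constrained partitions (Stiebitz, 1996).

Transitive-closure spanners were defined by Bhattacharyya et al. (2012a). Bhattacharyya et al. (2012b) showed that local algorithms for monotonicity reconstruction yield sparse 2-transitive-closure spanners. That query-model result is the nearest precedent we know for Theorem 2.6. Theorem 3.5 uses the known dyadic construction for grids (Bhattacharyya et al., 2012b; Berman et al., 2014).

Hesse (2003) built sparse graphs whose polynomial diameter cannot be reduced substantially by $n^{2-\varepsilon}$ shortcuts; see also Huang and Pettie (2021). His construction is the outer layer of ours. It does not by itself give Theorem 2.9, because large diameter need not force exponential weights, as Section 3 shows. The additional ingredient is Theorem 2.8.

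## 2 Main Theory: Terms and Weights of Repairable Penalties

### 2.1 Problem Setting

A precedence graph is a directed acyclic graph on $n$ blocks. We write $a\prec c$ if a nonempty directed path leads from $a$ to $c$. The *height* is the number of arcs on a longest path.

For a binary point $x$, let $Z=\{v:x_v=0\}$ and $O=\{v:x_v=1\}$. A pair $a\prec c$ is *violated* if $a\in Z$ and $c\in O$. The point is *feasible* if no pair, or equivalently no arc, is violated.

**Definition 2.1 (Precedence penalty).** A precedence penalty is a function
$$V_q(x)=\sum_{a\prec c}q_{ac}\,x_c(1-x_a),\qquad q_{ac}\ge0 .$$
Its *terms* are the pairs with $q_{ac}>0$. Its *dynamic range* $\kappa(q)$ is the ratio of the largest weight $q_{ac}$ to the smallest positive one.

We set $q_{ac}=0$ unless $a\prec c$, and write $q(A,C)=\sum_{a\in A,\,c\in C}q_{ac}$. At a binary point,
$$\partial_vV_q(x)=q(Z,v)-q(v,O).$$

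**Definition 2.2 (Trap).** A *trap* is an infeasible binary point such that
$$q(Z,v)\ge q(v,O)\quad(v\in Z),\qquad q(Z,v)\le q(v,O)\quad(v\in O).\tag{1}$$
The penalty is *repairable* if it has no trap.

Condition (1) is stationarity on the box, so this is the local repairability of Huang et al. (2026). It holds automatically at a block that lies in no violated term. Reversing all arcs and replacing $x$ by $\mathbf 1-x$ preserves weights and traps. We call this symmetry *reversal*.

Repairability is exactly what the relaxed objective
$$\hat f(x)=-w^\top x+\gamma V_q(x),\qquad x\in[0,1]^n,$$
needs in order to behave like the ancestor formulation.

**Proposition 2.3 (Local minimizers).** *Let $V_q$ be repairable with integer weights, let all $w_v\neq0$, and let $\gamma>\max_v|w_v|$. Then the local minimizers of $\hat f$ are exactly the feasible binary points whose value $w^\top x$ cannot be increased by a feasible one-bit flip. In particular, they do not depend on $q$.*

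*Conversely, a trap $x$ of any precedence penalty is a strict local minimizer of $\hat f$ for $w=2x-\mathbf 1$ and every $\gamma>0$.*

### 2.2 Two Ways to Build Traps

A set of blocks is *convex* if it contains every directed path whose ends it contains.

**Lemma 2.4 (Convex restriction).** *If $V_q$ is repairable and $T$ is convex, then the terms inside $T$ form a repairable penalty on $T$.*

Bars denote complements. Call $A$ *0-cohesive* if $q(A,v)\ge q(v,\bar A)$ for all $v\in A$. Call $C$ *1-cohesive* if $q(v,C)\ge q(\bar C,v)$ for all $v\in C$.

**Lemma 2.5 (Cohesive sets).** *Let $A$ be 0-cohesive and $C$ be 1-cohesive, with $A\cap C=\emptyset$. If $a\prec c$ for some $a\in A$ and $c\in C$, then $V_q$ has a trap.*

### 2.3 Terms That Work for All Weights

A set $H$ of pairs $a\prec c$ is a *2-transitive-closure spanner* (2-TC-spanner) if every pair $a\prec c$ is joined by a directed path of at most two pairs of $H$.

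**Theorem 2.6 (Weight-independent repairability).** *Every precedence penalty with term set $H$ is repairable if and only if $H$ is a 2-TC-spanner.*

The guarantee for the ancestor penalty is the case in which one step always suffices. The four-block chain is the smallest graph whose arcs do not form a 2-TC-spanner.

### 2.4 Many Terms or High Precision

Once the weights may be tuned, the parent terms always suffice.

**Proposition 2.7 (Exponential weights).** *Every precedence graph of height $h$ and maximum in-degree $\Delta$ has a repairable penalty whose terms are its arcs and whose weights are integers at most $(\Delta+1)^h$.*

A graph is *layered* if its blocks lie in layers $0,\dots,h$ and every arc leads from one layer to the next. The *span* of a term is the difference between the layers of its two blocks. Terms of bounded span cannot in general prevent exponential growth.

**Theorem 2.8 (Short terms force exponential weights).** *Fix an integer $\ell\ge1$ and put $K=2^{\ell^2}$. For every odd $R\ge3$, there is a layered graph $\Gamma$ of height $(2\ell+1)R$, with $R^{O_\ell(1)}$ blocks and with in- and out-degrees at most $4K$, such that every repairable precedence penalty whose terms have span at most $\ell$ satisfies*
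$$\kappa(q)\ge\ell^{-2}\,2^{(R-1)/(4K)}.$$

We then pack almost $n^2$ convex copies of $\Gamma$ into one sparse graph so that each long term lies in at most one copy. This gives the main theorem.

**Theorem 2.9 (Worst-case dichotomy).** *For every $\varepsilon\in(0,1)$, there are $\delta>0$ and precedence graphs with arbitrarily many blocks $n$, in- and out-degrees at most $n^\varepsilon$, and height $h\ge n^\delta$, on which every repairable precedence penalty has*
$$\text{at least }n^{2-\varepsilon}\text{ terms}\qquad\text{or}\qquad\kappa(q)\ge2^{\delta h}.$$

Both alternatives are nearly attained. The ancestor penalty has fewer than $n^2$ terms and $\kappa=1$. Proposition 2.7 gives at most $n^{1+\varepsilon}$ terms and $\kappa=2^{O(h\log n)}$. The lower bound holds for real weights and assumes no repair margin.

## 3 Examples: Block Models

A *slope pattern* is a finite set $G\subset\mathbb Z^d$ together with a linear depth function $t:\mathbb Z^d\to\mathbb Z$ such that $t(g)\ge1$ on $G$. It defines arcs $u\to u+g$ on $\mathbb Z^d$, which we call $g$-arcs. With $t$ the last coordinate, the usual mining patterns are
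$$\begin{aligned}
\text{1:3}&=\{(\pm1,1),(0,1)\},\\
\text{1:5}&=\{(\pm1,0,1),(0,\pm1,1),(0,0,1)\},\\
\text{1:9}&=\{-1,0,1\}^2\times\{1\}.
\end{aligned}$$

A *block model of depth $h\ge2$* is a finite set $B\subset\{u:0\le t(u)\le h\}$ that is convex in this infinite graph. Convexity holds whenever the model contains the whole slope cone between each block and the surface $t=0$.

The *full pit* consists of one block at depth $h$ and all its ancestors of nonnegative depth. For the three patterns above, its ancestor penalty has $\Theta(n^2)$ terms.

### 3.1 The Reweighted Parent Formulation

**Definition 3.1 (Splitting).** A *splitting* of $G$ is an ordered partition $G_1,\dots,G_k$ in which each group is assigned one of the following types.

- A *single* is any set $\{g\}$.
- A *pair* is a set $\{g,g'\}$ for which some linear functional $\phi$ vanishes on all earlier groups and satisfies $\phi(g)>0>\phi(g')$.
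- A *midpoint* is a set $\{g\}$ such that $2g$ is a sum of two vectors from earlier groups.

The *order* of the splitting is the number of singles and pairs.

Every pattern has a splitting of order $|G|$ into singles. Given a splitting, put $\mu_k=1$ and
$$\mu_{j-1}=\begin{cases}2\mu_j&\text{if }G_j\text{ is a midpoint},\\(1+|G_j|h)\,\mu_j&\text{otherwise.}\end{cases}$$
An arc that leaves $u$ in a direction of $G_j$ receives the weight
$$\begin{cases}\mu_j\,(t(u)+1)&\text{for a single, or for the member }g\text{ of a pair},\\ \mu_j\,(h-t(u))&\text{for the member }g'\text{ of a pair},\\ \mu_j&\text{for a midpoint.}\end{cases}\tag{2}$$

**Theorem 3.2 (Polynomial weights suffice).** *If $G$ has a splitting of order $p$, then the parent penalty with weights (2) is repairable on every block model of depth $h$. Its weights are positive integers of size $O_G(h^p)$.*

**The 1:3 pattern.** Take the pair $\{(\pm1,1)\}$ and then the midpoint $(0,1)$. All weights are at most $2h$.

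**The 1:5 pattern.** Take the pair $\{(\pm1,0,1)\}$ with $\phi(u)=u_1$, the pair $\{(0,\pm1,1)\}$ with $\phi(u)=u_2$, and the midpoint $(0,0,1)$. The arcs leaving a block at depth $t$ get these weights:

| Direction | $(1,0,1)$ | $(-1,0,1)$ | $(0,1,1)$ | $(0,-1,1)$ | $(0,0,1)$ |
|---|---|---|---|---|---|
| Weight | $(4h+2)(t+1)$ | $(4h+2)(h-t)$ | $2(t+1)$ | $2(h-t)$ | $1$ |

This penalty has at most $5n$ terms. By Proposition 2.3, it has the same local minimizers as the ancestor formulation, under the same condition $\gamma>\max_v|w_v|$.

**The 1:9 pattern.** Take the pair $\{(1,1,1),(-1,-1,1)\}$ with $\phi(u)=u_1+u_2$. Then take the pair $\{(1,-1,1),(-1,1,1)\}$ with $\phi(u)=u_1-u_2$. The other five directions are midpoints. All weights are at most $64h^2+32h$.

### 3.2 How Large the Weights Must Be

**Lemma 3.3 (Chains).** *Let $p_1,\dots,p_k$ be the consecutive weights of a repairable integer parent penalty on a chain. Then $p_{s-1}\ge p_s$ implies $p_s>p_{s+1}$ for $1<s<k$. Moreover, $p_s\ge\min(s,k+1-s)$ for all $s$.*

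For each of the three mining patterns, an extreme edge of the full pit is a convex chain with $h$ arcs. Some weight must therefore be at least $h/2$, so the bound for 1:3 is optimal up to a constant factor. In three dimensions, linear weights can fail.

**Theorem 3.4 (The cubic grid).** *On $\{0,\dots,m\}^3$ with pattern $\{e_1,e_2,e_3\}$, the smallest possible maximum weight of a repairable integer parent penalty is $\Theta(m^2)$.*

### 3.3 Unit Weights

**Theorem 3.5 (Near-linear size with unit weights).** *Every block model with pattern $G\subset\mathbb Z^d$, $n$ blocks and depth $h$ has an explicit set of $O_G(n\log^dh)$ terms that is repairable for all positive weights.*

For fixed $d$, every 2-TC-spanner of the grid $\{0,\dots,m\}^d$ has $\Omega(m^d\log^dm)$ pairs (Berman et al., 2014, Theorem 1.1). By Theorem 2.6, the order in Theorem 3.5 is therefore optimal on grids among term sets that work for all weights.

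## 4 Conclusion

The ancestor penalty is far larger than necessary on block models, yet nearly optimal on the worst sparse graphs unless the weights have polynomially many bits. When the weights cannot be tuned, the term sets that are always safe are exactly the 2-TC-spanners.

Two questions remain open. Theorem 2.9 covers all nonnegative reweightings of the ancestor terms, but not negative weights or auxiliary variables. For the 1:5 and 1:9 full pits, we locate the optimal parent weights only between $\Omega(h)$ and $O(h^2)$. Our results describe local minimizers, and we make no claim about convergence speed.

# Appendix

Appendix A proves the basic tools, and Appendix B proves the two general upper bounds and the characterization. Appendices C and D prove the main lower bound. Appendices E–G treat block models.

## A Proofs of Proposition 2.3 and Lemmas 2.4 and 2.5

**Proposition 2.3.** We use Theorem 2.5 of Huang et al. (2026) in the following form. If $V$ is a quadratic with integer coefficients and no squared variables, all $w_v\ne0$, and $\gamma>\max_v|w_v|$, then every local minimizer of $-w^\top x+\gamma V(x)$ on the box is binary.

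At an infeasible binary point, (1) fails at some block, and by integrality it fails by at least $1$. Moving that coordinate into the box decreases $\hat f$.

Now let $x$ be feasible. The function $V_q$ is affine in each coordinate and vanishes at $x$. Its inward derivative in coordinate $v$ therefore equals $V_q(x')$, where $x'$ is $x$ with bit $v$ flipped. If $x'$ is infeasible, then $V_q(x')\ge1$, since otherwise $x'$ would minimize $V_q$ and be a trap. The inward derivative of $\hat f$ is then positive. If $x'$ is feasible, that derivative is $w^\top x-w^\top x'\neq0$. This proves the first claim.

At a trap with $w=2x-\mathbf 1$, every inward coordinate derivative of $\hat f$ is at least $1$. This proves the second claim. ∎

**Lemma 2.4.** Let $x$ be a trap on $T$. Let $J$ consist of the blocks outside $T$ that precede some block of $T$. Extend $x$ by $1$ on $J$ and by $0$ elsewhere.

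For $v\in T$, all ancestors outside $T$ have value $1$. By convexity, all descendants outside $T$ have value $0$. Hence (1) still holds at $v$.

Suppose that $a\prec c$ is violated. Then $c\in T\cup J$, so $a\in T\cup J$, and $x_a=0$ gives $a\in T$. Convexity now gives $c\in T$. Thus no block outside $T$ lies in a violated pair, and the extension is a trap. ∎

**Lemma 2.5.** Minimize $V_q$ over the binary points with $A\subseteq Z$ and $C\subseteq O$. The minimizer is infeasible. Condition (1) holds outside $A\cup C$ by minimality. For $v\in A$,
$$q(Z,v)\ge q(A,v)\ge q(v,\bar A)\ge q(v,O).$$
The case $v\in C$ follows by reversal. ∎

## B Proofs of Theorem 2.6 and Proposition 2.7

**Theorem 2.6, sufficiency.** Let $x$ be infeasible. Start from any violated pair and move its ends outward. This gives a violated pair $a\prec c$ in which $a$ has no ancestor in $Z$ and $c$ has no descendant in $O$. Thus $q(Z,a)=q(c,O)=0$, and (1) fails as soon as $a$ or $c$ lies in a violated term.

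If $(a,c)\in H$, we are done. Otherwise $(a,y),(y,c)\in H$ for some $y$. The first term is violated if $x_y=1$, and the second if $x_y=0$.

**Theorem 2.6, necessity.** Suppose that $H$ is not a 2-TC-spanner. Among the pairs $a\prec c$ not joined in at most two steps, choose one whose interval $T=\{v:a\preceq v\preceq c\}$ is smallest. On the convex set $T$, put
$$Z=\{a\}\cup\{v\in T:(a,v)\in H\},\qquad O=T\setminus Z.$$
Then $c\in O$, so the point is infeasible. No pair of $H$ leads from $a$ to $O$ or from $Z$ to $c$. Give weight $1$ to the pairs of $H$ from $Z$ to $O$, and weight $n$ to all other pairs of $H$.

The blocks $a$ and $c$ lie in no violated term. For $v\in Z\setminus\{a\}$, we have $q(Z,v)\ge q_{av}=n\ge q(v,O)$.

For $v\in O\setminus\{c\}$, minimality gives an $H$-path of at most two steps from $v$ to $c$. Its second block $y$ either equals $c$ or satisfies $(y,c)\in H$. In both cases $y\in O$, so $q(v,O)\ge n\ge q(Z,v)$.

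We have found a trap on $T$. By Lemma 2.4, the penalty is not repairable. ∎

**Proposition 2.7.** Let $\tau(u)$ be the length of a longest path ending at $u$. Give each arc leaving $u$ the weight $(\Delta+1)^{\tau(u)}$. This exceeds the total weight entering $u$, so (1) fails at the tail of every violated arc. ∎

## C Proof of Theorem 2.8

### C.1 The graph

Put $D=4K$, $R=2\rho-1$ and $N=R^{2K+1}+1$. Let $\Xi$ be the additive group of $D\times(2K+1)$ matrices over $\mathbb Z_N$. For a *color* $g\in\{1,\dots,D\}$ and a *stage* $s\in\{1,\dots,R\}$, let $\chi_{g,s}\in\Xi$ have row $g$ equal to $(1,s,\dots,s^{2K})$ and all other rows zero.

The graph $\Gamma$ has a *junction* $(s,\xi)$ for each $0\le s\le R$ and $\xi\in\Xi$. For every stage $s$, color $g$ and $\xi\in\Xi$, it has a *link* from $(s-1,\xi)$ to $(s,\xi+\chi_{g,s})$. A link $e$ is a directed path with $2\ell$ interior blocks of its own. The first $\ell$ of these form the set $U_e$, and the last $\ell$ form $L_e$. The claims on height, size and degrees follow.

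Each junction with $0<s<R$ has one entering link and one leaving link of each color. A *line* is a path of $R$ links of one color. There are $D|\Xi|$ lines, and each link lies on exactly one. A *turn* of a path is a junction at which its color changes.

**Uniqueness.** *A path between two junctions with at most $2K$ turns is the only path between them.*

To see this, take any path with the same ends. Let $S$ and $S'$ be the sets of stages in which the two paths use a fixed color. Their power sums of degrees $0,\dots,2K$ agree modulo $N$. These sums are smaller than $N$, so they agree as integers.

Along the stages traversed, membership in $S$ changes at most $2K$ times. Placing a root at each change gives a real polynomial $P$ of degree at most $2K$ that is positive on $S$ and negative on the other stages traversed. The equality $\sum_{s\in S}P(s)=\sum_{s\in S'}P(s)$ then forces $S'=S$. This holds for every color, so the paths coincide.

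Below we use only the layered link structure, the color property of junctions, and uniqueness. All three are invariant under reversal.

### C.2 Trees and cascades

Fix a repairable penalty on $\Gamma$ whose terms have span at most $\ell$. For $0\le k\le K$, a *$k$-approach* to a link $e$ is a path that starts in layer $0$, ends with $e$, and has at most $k$ turns. Let $X_k(e)$ be the set of blocks that come before $L_e$ on some $k$-approach.

By uniqueness, every $v\in X_k(e)$ has exactly one path to the first block of $L_e$. Its descendants in $X_k(e)$ are precisely the later blocks of that path before $L_e$.

Given a linear order $\lhd$ on $X_k(e)\cup L_e$, define the *gain* of $v\in X_k(e)$ as
$$q(v,\{u:u\lhd v\})-q(\{u:v\lhd u\},v).$$
If these blocks are switched from $0$ to $1$ in the order $\lhd$, the gain of $v$ is the decrease in their penalty at the moment $v$ is switched. The order is a *cascade* if every block of $X_k(e)$ has positive gain. No condition is imposed on $L_e$.

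A term inside $X_k(e)$ contributes either nothing or two opposite amounts to the total gain. By the span bound, every term from $X_k(e)$ to $L_e$ starts in $U_e$. The total gain is therefore
$$\sum_{a\in U_e,\ c\in L_e,\ c\,\lhd\, a}q_{ac}.\tag{3}$$

Let $F_k(e)$ be the least total gain of a cascade, with $F_k(e)=\infty$ if there is none. By (3), a finite $F_k(e)$ is a positive subset sum of $\ell^2$ numbers that do not depend on $k$. Hence:

**(F)** For fixed $e$, the finite numbers $F_k(e)$ take at most $2^{\ell^2}=K$ distinct values. All lie in $[q_{\min},\ell^2q_{\max}]$, where $q_{\min}$ and $q_{\max}$ are the extreme positive weights.

### C.3 Two inequalities

First,
$$F_{k-1}(e)\le F_k(e).\tag{4}$$
Indeed, restrict a cascade from $X_k(e)\cup L_e$ to $X_{k-1}(e)\cup L_e$. Each block of $X_{k-1}(e)$ keeps all its descendants and can only lose ancestors, so its gain stays positive. The total (3) is unchanged.

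Second, suppose that $e$ has stage at least $2$. Let $f_0,\dots,f_{D-1}$ be the links entering its first junction, where $f_0$ has the color of $e$. Then
$$F_k(e)\ge F_k(f_0)+\sum_{i=1}^{D-1}F_{k-1}(f_i),\tag{5}$$
with the sum omitted when $k=0$.

To prove (5), consider the branches $X_k(f_0)$ and, when $k\geq1$, $X_{k-1}(f_i)$ for $i\ge1$. The branch of $f_i$ consists exactly of the blocks of $X_k(e)$ that precede all of $L_{f_i}$. Since paths to $L_e$ are unique, the branches are disjoint.

Let $v$ lie in the branch of $f_i$. All its ancestors in $X_k(e)$ lie in the same branch. All its descendants in $X_k(e)\cup L_e$ within $\ell$ layers lie in that branch or in $L_{f_i}$. Restricting a cascade to the branch together with $L_{f_i}$ therefore leaves the gain of $v$ unchanged, and gives a cascade for $f_i$. The blocks of $X_k(e)$ outside all branches have positive gain. Summing the gains proves (5).

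### C.4 Many cascades exist

Let $e$ be a link of the middle stage $\rho$. Consider the paths that start with $e$, end in the last layer, and have at most $K$ turns. Let $Y(e)$ be the set of blocks that come after $U_e$ on such a path, and put $T=X_K(e)\cup Y(e)$.

The set $T$ is convex. Indeed, a path between two blocks of $T$ extends backward to the start of a $K$-approach and forward to the end of a path defining $Y(e)$. These two junctions are joined inside $T$ by a path through $e$ with at most $2K$ turns. By uniqueness, the extended path is that path.

By Lemma 2.4, the restricted penalty on $T$ is repairable. Every block of $X_K(e)$ precedes every block of $Y(e)$. By Lemma 2.5, at least one of the following holds for the restricted penalty:

1. The set $X_K(e)$ contains no nonempty 0-cohesive set.
2. The set $Y(e)$ contains no nonempty 1-cohesive set.

Reversal exchanges these alternatives. We may therefore assume that the first holds at the middle link of every line in a set $\Lambda$ with
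$$|\Lambda|\ge D|\Xi|/2=2K|\Xi|.$$

The first alternative implies $F_K(e)<\infty$. To build a cascade, place $L_e$ first. While the set $A\subseteq X_K(e)$ of unplaced blocks is nonempty, it contains a block $v$ with $q(v,T\setminus A)>q(A,v)$. Place $v$ next. The span bound gives $q(v,Y(e)\setminus L_e)=0$, so the gain of $v$ is positive.

### C.5 Exponential growth

Write $\lambda_s$ for the link of stage $s$ on a line $\lambda\in\Lambda$. By (4) and (5), all numbers $F_k(\lambda_s)$ with $k\le K$ and $s\le\rho$ are finite, and they are nondecreasing in both $k$ and $s$. Define
$$\Psi_s=\sum_{\lambda\in\Lambda}\ \sum_{k=0}^{K-1}\log_2F_k(\lambda_s).$$

Fix $2\le s\le\rho$. By (F) and (4), every $\lambda\in\Lambda$ has an index $k(\lambda)\le K-1$ such that $F_{k(\lambda)}(\lambda_s)=F_{k(\lambda)+1}(\lambda_s)$. Group the lines by this index and by the first junction of $\lambda_s$. There are at most $K|\Xi|\le|\Lambda|/2$ groups.

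Consider a group of $j$ lines with index $k$, and let $b_1,\dots,b_j$ be their values $F_k(\lambda_{s-1})$. The corresponding links are distinct and enter the same junction. For every line of the group, (4) and (5) give
$$F_k(\lambda_s)=F_{k+1}(\lambda_s)\ge b_1+\dots+b_j\ge j\,(b_1\cdots b_j)^{1/j}.$$
These $j$ summands of $\Psi$ therefore increase by at least $j\log_2j\ge j-1$ in total. No summand decreases. Adding over the groups gives
$$\Psi_s-\Psi_{s-1}\ge|\Lambda|/2 .$$

On the other hand, (F) gives $\Psi_\rho-\Psi_1\le K|\Lambda|\log_2(\ell^2\kappa(q))$. Hence
$$\log_2(\ell^2\kappa(q))\ge\frac{\rho-1}{2K}=\frac{R-1}{4K}.\qquad∎$$

## D Proof of Theorem 2.9

We take a layerwise product of $\Gamma$ with a graph of the kind introduced by Hesse (2003).

*Step 1: The graph.* Let $\ell=\lceil5/\varepsilon\rceil$. Take $\Gamma$ from Theorem 2.8, with height $h=(2\ell+1)R$, and put $r=(h|\Gamma|)^\ell$.

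The squared Euclidean norm takes at most $\ell r^2$ values on $\{0,\dots,r-1\}^\ell$. Some sphere centered at the origin therefore contains a set $S$ of at least $r^{\ell-2}/\ell\ge r^{\ell-3}$ of these points.

The blocks are the pairs $(z,v)$ with $v\in\Gamma$ and $z\in(\mathbb Z_{hr}^{\ell})^{\ell}$. We view $z$ as $\ell$ vector-valued slots, numbered $0,\dots,\ell-1$. For each arc $v\to v'$ of $\Gamma$ leaving layer $t$, each $z$, and each $\sigma\in S$, include an arc $(z,v)\to(z',v')$. Here $z'$ is obtained from $z$ by adding $\sigma$ to slot $t\bmod\ell$.

Then $n=(hr)^{\ell^2}|\Gamma|$, so
$$r^{\ell^2}\le n\le r^{\ell^2+\ell}.$$
In- and out-degrees are at most $4K|S|\le r^{\ell+1}\le n^\varepsilon$. Also $n=h^{O_\ell(1)}$.

*Step 2: Convex copies of $\Gamma$.* Choose a starting point $z_0$ and vectors $\sigma_0,\dots,\sigma_{\ell-1}\in S$. Obtain $z_{t+1}$ from $z_t$ by adding $\sigma_{t\bmod\ell}$ to slot $t\bmod\ell$. The set
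$$\{(z_t,v):0\le t\le h,\ v\text{ in layer }t\text{ of }\Gamma\}$$
induces a copy of $\Gamma$.

This copy is convex. Suppose that a path between two of its blocks changes slot $i$ exactly $j$ times. The $j$ added vectors sum to $j\sigma_i$ modulo $hr$. All entries of both sides lie in $[0,hr)$, so equality holds over the integers. Points of a sphere can average to a point of that sphere only if they all equal it. Thus every added vector is $\sigma_i$, and the path stays in the copy.

Two blocks at least $\ell$ layers apart lie in at most one copy. Indeed, every slot changes a known positive number of times between them. Their difference therefore determines all the $\sigma_i$, and either block then determines $z_0$.

*Step 3: Counting.* The number of copies is
$$(hr)^{\ell^2}|S|^\ell\ge r^{2\ell^2-3\ell}\ge n^{2-5/(\ell+1)}\ge n^{2-\varepsilon}.$$
If a repairable penalty has fewer than $n^{2-\varepsilon}$ terms, some copy contains no term of span greater than $\ell$. Lemma 2.4 and Theorem 2.8 then give $\kappa(q)\ge\ell^{-2}2^{(R-1)/(4K)}$.

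For a sufficiently small $\delta=\delta(\ell)>0$ and all large odd $R$, this bound is at least $2^{\delta h}$, and $h\ge n^\delta$. ∎

## E Proof of Theorem 3.2

The tail of an arc has depth at most $h-1$. Hence every weight in group $j$ is at least $\mu_j$. The recursion for $\mu_j$ gives the bound $O_G(h^p)$. It also gives the following fact by downward induction on $j$.

**(W)** The arcs entering a block in directions from groups after $G_j$ have total weight at most $\mu_j-1$. The same holds for the arcs leaving a block.

Let $u\to v$ be a violated arc and let $f\in G$. Convexity gives two further facts.

**(a)** If $u-f\in Z$, then $v-f\in B$, and one of the arcs $u-f\to v-f$ and $v-f\to v$ is violated.

**(b)** If $v+f\in O$, then $u+f\in B$, and one of the arcs $u\to u+f$ and $u+f\to v+f$ is violated.

Let $x$ be infeasible, and let $G_j$ be the first group with a violated arc. We show that (1) fails at some block.

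*Case 1: $G_j=\{g\}$ is a single or a midpoint.* Choose a violated $g$-arc $u\to v$ with $t(u)$ minimal. For $f$ in an earlier group, no $f$-arc is violated. Thus (a) and minimality give $u-f\notin Z$.

The direction $g$ contributes at most $q_{uv}-\mu_j$ to $q(Z,u)$. For a single, this follows from (2). For a midpoint, write $2g=f+f'$ with $f,f'$ in earlier groups. If $u-g\in B$, then $u-g\to v-f\to v$ is a path in $B$ with no violated arc. Hence $u-g\in O$, and the contribution is zero.

Together with (W), this gives $q(Z,u)\le q_{uv}-1<q(u,O)$.

*Case 2: $G_j=\{g,g'\}$ is a pair.* Among the violated arcs $u\to v$ of this group, consider those that maximize $\Phi=\phi(u)+\phi(v)$.

Suppose that some maximizer is a $g$-arc, and choose such an arc with $t(u)$ minimal. Translation by an earlier direction $f$ preserves $\Phi$, so (a) again gives $u-f\notin Z$. For $f=g'$, the two arcs in (a) have values
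$$\Phi-2\phi(g')\qquad\text{and}\qquad\Phi+\phi(g)-\phi(g').$$
Both exceed $\Phi$, so $u-g'\notin Z$. As in Case 1, $q(Z,u)\le q_{uv}-1<q(u,O)$.

Otherwise, choose a maximizing $g'$-arc with $t(u)$ maximal. By (b), $v+f\notin O$ for every earlier direction $f$. For $f=g$, the two arcs in (b) have values
$$\Phi+\phi(g)-\phi(g')\qquad\text{and}\qquad\Phi+2\phi(g),$$
so $v+g\notin O$. By (2), the direction $g'$ contributes at most $q_{uv}-\mu_j$ to $q(v,O)$. With (W), we obtain $q(v,O)\le q_{uv}-1<q(Z,v)$. ∎

## F Proofs of Lemma 3.3 and Theorem 3.4

**Lemma 3.3.** We apply Lemma 2.4 to subchains. If $p_s=0$, then $(0,1)$ is a trap on arc $s$. If $p_{s-1}\ge p_s$ and $p_s\le p_{s+1}$, then $(0,0,1,1)$ is a trap on those three arcs. Hence the weights are positive and the stated implication holds.

It follows that, for each $s$, either $p_1<\dots<p_s$ or $p_s>\dots>p_k$. Integrality gives the lower bound. ∎

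**Theorem 3.4.** For the upper bound, take $t(u)=u_1+u_2+u_3$ and $h=3m$. Apply Theorem 3.2 to the pair $\{e_1,e_2\}$, with $\phi(u)=u_1-u_2$, followed by the single $\{e_3\}$.

For the lower bound, let $m$ be large. Let $q_i(u)\le M$ be the weight of $u\to u+e_i$ in a repairable integer parent penalty. Axis-parallel boxes are convex, so none of them has a trap.

*Step 1: Smooth points.* Let $B'$ consist of the points with all coordinates in $[m/4,3m/4]$. By Lemma 3.3, every arc meeting $B'$ has weight at least $m/4$. Put
$$\sigma_i(u)=q_i(u)-q_i(u-e_i).$$
Call $u\in B'$ *smooth* if $0<|\sigma_i(u)|\le m/4$ for $i=1,2,3$.

Along a line in direction $i$, the weights increase, tie at most once, and then decrease. Thus $\sum|\sigma_i|\le2M$ on that line. At most $3(m+1)^2(8M/m+1)$ points of $B'$ are therefore not smooth.

The set $B'$ contains $\Omega(m^3)$ disjoint $5\times5\times5$ cubes. We show that each contains a point that is not smooth, which gives $M=\Omega(m^2)$. Suppose instead that such a cube $Q$, with center $z$, is entirely smooth.

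*Step 2: Positive slopes propagate backward.* Let $u,u'\in Q$, where $u'-u$ is $e_i$ or $e_i+e_j$ with $j\ne i$. We claim that $\sigma_i(u')>0$ implies $\sigma_i(u)>0$.

For $u'-u=e_i$, this follows from Lemma 3.3. In the other case, suppose that $\sigma_i(u)<0<\sigma_i(u')$. On the box
$$\{u+\alpha e_i+\beta e_j:\ -1\le\alpha\le2,\ 0\le\beta\le1\},$$
set $x=1$ exactly when $\alpha\ge1$. Only four blocks lie on violated arcs. Condition (1) holds at $u$ and $u'$ by the assumed signs. At $u+e_j$ and $u+e_i$, it reads
$$\sigma_i(u+e_j)\le q_j(u),\qquad-\sigma_i(u+e_i)\le q_j(u+e_i).$$
Both inequalities hold by smoothness. This is a trap, which proves the claim.

*Step 3: A planar trap.* Two of the three numbers $\sigma_i(z)$ have the same sign. Reversal negates all slopes, so we may assume that $\sigma_1(z),\sigma_2(z)>0$. On the box
$$\{z+\alpha e_1+\beta e_2:\ -3\le\alpha,\beta\le0\},$$
set $x=1$ exactly when $\alpha,\beta\ge-1$.

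At the four blocks $z$, $z-e_1$, $z-e_2$ and $z-e_1-e_2$ of $O$, the quantity $q(v,O)-q(Z,v)$ equals
$$0,\qquad\sigma_1(z-e_1),\qquad\sigma_2(z-e_2),\qquad(\sigma_1+\sigma_2)(z-e_1-e_2),$$
respectively. All four are nonnegative by Step 2.

A block of $Z$ on a violated arc lies in $Q$, has exactly one child in $O$, and has two parents in $Z$. It satisfies (1) by smoothness. We have found a trap, a contradiction. ∎

## G Proof of Theorem 3.5

By Theorem 2.6, it suffices to construct a 2-TC-spanner.

*Step 1: Reduction to independent directions.* For every linearly dependent subset of $G$, fix a nonzero integer relation among its vectors. Let $C\ge1$ bound the absolute values of all coefficients in these relations.

For $a\prec c$, take the lexicographically least representation $c-a=\sum_gn_gg$ with nonnegative integers $n_g$. Then $I=\{g:n_g\ge C\}$ is linearly independent. Otherwise we could both add and subtract the relation fixed for $I$, and one of the two would give a smaller representation. Hence
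$$c-b=a+\sum_{g\in I}n_gg,\qquad0\le n_g\le h,\qquad|I|\le d,$$
where $b=\sum_{g\notin I}n_gg$ belongs to the finite set $\mathcal B=\{\sum_g b_gg:b_g\in\{0,\dots,C-1\}\}$.

*Step 2: Dyadic midpoints.* For each independent $I\subseteq G$, fix a base point in every coset of the lattice generated by $I$. This gives integer coordinates, indexed by $I$, on each coset.

Let $J=\lceil\log_2(h+1)\rceil$. For $j\in\{0,\dots,J\}^I$, let $\lceil u\rceil_{I,j}$ and $\lfloor u\rfloor_{I,j}$ be obtained by rounding each coordinate $g$ of $u$ up, respectively down, to a multiple of $2^{j_g}$. Let $H$ consist of all pairs
$$(u,\lceil u\rceil_{I,j})\qquad\text{and}\qquad(\lfloor u-b\rfloor_{I,j},\,u),\qquad u\in B,\ b\in\mathcal B,$$
whose entries are distinct blocks of $B$. By convexity, the first entry of each pair precedes the second. There are $O_G(n\log^dh)$ pairs.

A nonempty integer interval of length at most $h$ contains exactly one multiple of $2^i$ for some $i\le J$. To see this, take the largest $i\le J$ for which it contains a multiple. A second multiple would contradict either maximality or $2^J>h$.

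Apply this to each coordinate interval between $a$ and $c-b$. We obtain $j$ such that
$$y:=\lceil a\rceil_{I,j}=\lfloor c-b\rfloor_{I,j}.$$
The point $y$ lies on a directed path from $a$ to $c$, so $y\in B$. Each of $(a,y)$ and $(y,c)$ either belongs to $H$ or has equal entries. Thus $H$ is a 2-TC-spanner. ∎
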